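# Optimal Convergence Radii of Weighted-Newton Methods with Divided Differences in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We improve the local convergence theorem of Sharma, Argyros and Kumar for weighted-Newton methods in Banach spaces. Under weaker hypotheses, still involving only the first derivative and a divided difference, we obtain explicit radii and error bounds for their three methods. For the method of their main theorem, the new radius is always strictly larger. Under center-Lipschitz conditions, our error bounds have order five instead of two, and this exponent is best possible. We also prove that all three radii are optimal under our hypotheses when the center-Lipschitz constants of the derivative and the divided difference are $L_0$ and $L_0/2$, and the constant of the Newton remainder is $L/2$ with $L_0\le L\le 2L_0$. At every larger distance, each method has a cycle of period two for some problem in this class.

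**Keywords:** weighted-Newton methods; local convergence; optimal radius; divided difference; Banach spaces

**MSC:** 49M15; 65H10; 65J15

## 1. Introduction

Let $B_1,B_2$ be Banach spaces, let $D\subset B_1$ be convex, and let $F:D\to B_2$ be Fréchet differentiable. We ask how far from a solution $\alpha$ of

$$F(x)=0 \tag{1}$$

an iteration may safely be started. For Newton's method the answer is classical. If $F'(\alpha)^{-1}F'$ has Lipschitz constant $L$, the best radius is $2/(3L)$; see Rheinboldt [2], Traub and Woźniakowski [3] and, for weaker conditions, Wang [4]. For multipoint methods many sufficient radii are available, for example in [5], but they usually come without a matching counterexample.

Sharma, Argyros and Kumar [1] carried the scalar eighth order family of Sharma and Arora [6] over to Banach spaces. With a first order divided difference $F[\cdot,\cdot]$, their methods are

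$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-\Phi\big(F'(x_n),F[y_n,x_n]\big)F(y_n),\\
x_{n+1}&=z_n-\big(2F[z_n,y_n]-F[z_n,x_n]\big)^{-1}F[z_n,y_n]F[z_n,x_n]^{-1}F(z_n),
\end{aligned}\tag{2}
$$

where

$$
\Phi(J,P)=\begin{cases}(2P-J)^{-1}&\text{(method M1)},\\ 2P^{-1}-J^{-1}&\text{(method M2)},\\ P^{-1}JP^{-1}&\text{(method M3)}.\end{cases}
$$

These are methods (7), (8) and (9) of [1]. The first two weights are of Ostrowski type [7], and the third is of Kung–Traub type.

The closest earlier result known to us is [1, Theorem 1], which treats M1; Theorems 2 and 3 there are its companions for M2 and M3. Their proofs add the norm of each correction to the preceding error. Consequently, the bound for $x_{n+1}$ is at least four times the bound for the Newton point $y_n$, and is only quadratic in the Lipschitz case. For other methods, orders of convergence have since been derived from derivatives up to the second [8]. It is also known that the order of Ostrowski-type methods depends on the choice of divided difference [9].

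Our analysis keeps two kinds of cancellation. One occurs because the same operator $F'(x_n)$ enters the first two substeps. The other comes from the secant identity between $y_n$ and $z_n$. We obtain the following results.

- All three methods converge on an explicit ball under hypotheses weaker than those of [1] (Theorem 1). For M1, its radius always exceeds that of [1, Theorem 1] (Proposition 1).
- Center-Lipschitz conditions alone give error bounds of order five (Corollary 1), and no higher exponent is possible (Example 1).
- For the linear majorants (12) below, the three radii are optimal under our hypotheses (Theorem 2).

The optimality statement concerns our hypotheses. Under the stronger two-point Lipschitz hypothesis of [1] we do not determine the exact radius. We show, however, that for M1 with the majorants (12) and $L=L_0$, the radius in Theorem 1 cannot be enlarged by 2% even under that hypothesis (Example 2).

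Section 2 contains the convergence analysis and Section 3 the proof of optimality. Examples are given in Section 4.

## 2. Local Convergence

We begin with the scalar functions that determine the radius. Let $\lambda_0:[0,\infty)\to[0,\infty)$, put $\varrho=\sup\{t:\lambda_0(t)<1\}$, and let $\omega:[0,\varrho)\to[0,\infty)$ and $\lambda_1:[0,\varrho)^2\to[0,\infty)$. All three functions are assumed continuous, nondecreasing in each variable, and zero at the origin. Set

$$\ell(t)=\min\Big\{\int_0^1\lambda_0(\theta t)\,d\theta,\ \lambda_1(t,0)\Big\}.$$

For $t\in(0,\varrho)$, define successively

$$d=\lambda_0(t),\quad s=\frac{t\omega(t)}{1-d},\quad p=\lambda_1(s,t),\quad a=d+2p,\quad \sigma=s\ell(s),\quad f=s+\sigma, \tag{3}$$

and

$$
v=\begin{cases}
\dfrac{a}{1-a}\Big(\dfrac{t\omega(t)}{1+d}+\sigma\Big)&\text{for M1},\\[2ex]
\Big(\dfrac d{1-d}+\dfrac{2p}{1-p}\Big)f&\text{for M2},\\[2ex]
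(d+p)G+pH&\text{for M3},
\end{cases}\tag{4}
$$

where

$$G=\frac f{1-p},\qquad H=\frac{t\omega(t)+(1+d)(\sigma+pG)}{1-p}.$$

Next, let

$$u=v+\sigma,\quad b=\lambda_1(u,s),\quad c=\lambda_1(u,t),\quad q=2b+c,\quad \kappa=\frac{1-b}{(1-q)(1+c)}, \tag{5}$$

$$W_1=(\kappa-1)u+\kappa u\ell(u),\qquad W_2=\big(\kappa(1-b)-1\big)v+\kappa bf+\sigma, \tag{6}$$

and

$$g_1(t)=s/t,\qquad g_2(t)=u/t,\qquad g_3(t)=\min\{W_1,W_2\}/t .$$

Call $t$ *admissible* for a method if all denominators used for that method are positive and $g_i(t)<1$ for $i=1,2,3$. The identities

$$(1+d)(1-a)=1-d^2-2p(1+d),\qquad \kappa(1-b)=\Big(1-\Big(\frac{b+c}{1-b}\Big)^2\Big)^{-1}$$

show that $\kappa$ increases with $b$ and $c$, and that the $g_i$ are nondecreasing. The $g_i$ are also continuous and tend to $0$ with $t$. Hence the admissible numbers form a nonempty open interval $(0,r)$. This defines the radius $r$ of each method.

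Write $U(\alpha,t)$ and $\bar U(\alpha,t)$ for the open and closed balls, and put $D_0=D\cap U(\alpha,\varrho)$. We use the following conditions (B).

$(b_1)$ $F$ is continuously Fréchet differentiable on the convex set $D$. The map $F[\cdot,\cdot]:D\times D\to L(B_1,B_2)$ satisfies $F[x,y](x-y)=F(x)-F(y)$ and $F[x,x]=F'(x)$.

$(b_2)$ $\alpha\in D$, $F(\alpha)=0$ and $F'(\alpha)^{-1}\in L(B_2,B_1)$.

$(b_3)$ For $x\in D$,
$$\|F'(\alpha)^{-1}(F'(x)-F'(\alpha))\|\le\lambda_0(\|x-\alpha\|).$$

$(b_4)$ For $x,y\in D_0$,
$$\|F'(\alpha)^{-1}(F[x,y]-F'(\alpha))\|\le\lambda_1(\|x-\alpha\|,\|y-\alpha\|).$$

$(b_5)$ For $x\in D_0$,
$$\|F'(\alpha)^{-1}(F'(x)(x-\alpha)-F(x))\|\le\omega(\|x-\alpha\|)\|x-\alpha\|.$$

**Remark 1.** Condition $(b_5)$ excludes no problem, since the other conditions imply it with $\omega=\lambda_0+\ell$. The conditions (A) of [1] contain $(b_1)$–$(b_4)$, where we order the arguments of $\lambda_1$ as in the proofs of [1]. They also require majorants $\mu$ and $\mu_1$ for $\|F'(\alpha)^{-1}F'(x)\|$ and $\|F'(\alpha)^{-1}F[x,y]\|$, together with

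$$\|F'(\alpha)^{-1}(F'(x)-F'(y))\|\le\lambda(\|x-y\|),\qquad x,y\in D_0,$$

where $\lambda(0)=0$. The last inequality gives $(b_5)$ with $\omega(t)=\int_0^1\lambda(\theta t)\,d\theta$. Thus (A) implies (B).

We state the estimates for one iteration algebraically, because they will be needed again in Section 3.

**Lemma 1.** *Suppose that (3)–(6) are defined at $t$ with positive denominators for the chosen method. Let $N,S,T,V$ be bounded operators on a Banach space, and let $\rho,R_y,R_z$ be vectors. Put $J=I-N$, $P=I-S$, $B=I-T$ and $C=I+V$.*

*(i) If $\|N\|\le d$ and $\|\rho\|\le t\omega(t)$, then $y=J^{-1}\rho$ satisfies $\|y\|\le s$.*

*(ii) If also $\|S\|\le p$ and $\|R_y\|\le\sigma$, then $z=y-\Phi(J,P)(y+R_y)$ is defined, $\|z+R_y\|\le v$ and $\|z\|\le u$.*

*(iii) If also $\|T\|\le b$, $\|V\|\le c$, $\|R_z\|\le u\ell(u)$ and $T(z-y)=R_y-R_z$, then $w=z-(2B-C)^{-1}BC^{-1}(z+R_z)$ is defined and $\|w\|\le\min\{W_1,W_2\}$.*

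**Proof.** All inverses exist as Neumann series, and (i) is immediate.

(ii) Put $F_y=y+R_y$ and $h=\Phi(J,P)F_y$. Then $\|F_y\|\le f$ and $z+R_y=F_y-h$. Therefore

$$
z+R_y=\begin{cases}(N-2S)h&\text{for M1},\\ NJ^{-1}F_y-2SP^{-1}F_y&\text{for M2},\\ (N-S)P^{-1}F_y-Sh&\text{for M3}.\end{cases}\tag{7}
$$

For M1, the equation $(I+N-2S)h=(I-N)^{-1}\rho+R_y$ gives

$$h=(I-N^2)^{-1}\rho+(I+N)^{-1}(R_y+2Sh).$$

Hence $(1-a)\|h\|\le t\omega(t)/(1+d)+\sigma$. For M3, we have $\|P^{-1}F_y\|\le G$ and

$$Ph=JP^{-1}F_y=\rho+J(R_y+SP^{-1}F_y),$$

so $\|h\|\le H$. In all three cases (7) now yields $\|z+R_y\|\le v$, and thus $\|z\|\le u$.

(iii) Let $Q=(2B-C)^{-1}BC^{-1}$. Writing $2B=(2B-C)+C$, we obtain

$$Q=\tfrac12\big[(I-2T-V)^{-1}+(I+V)^{-1}\big].$$

Since $q<1$, this is an absolutely convergent series of words in $T$ and $V$. A word containing $j\ge1$ letters $T$ has coefficient $2^{j-1}$. The word $V^k$ has coefficient $1$ for even $k$ and $0$ for odd $k$.

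Appending $T$ to a word never lowers its coefficient. So both $Q-I$ and $QB-I=Q-QT-I$ have nonnegative coefficients. Substituting the numbers $b,c$ for $T,V$ therefore majorizes these series, and

$$\|Q\|\le\kappa,\qquad\|Q-I\|\le\kappa-1,\qquad\|QB-I\|\le\kappa(1-b)-1 .$$

The identity $w=(I-Q)z-QR_z$ gives $\|w\|\le W_1$. The relation $T(z-y)=R_y-R_z$ can be written as $z+R_z=B(z+R_y)+TF_y$. Thus

$$w=(I-QB)(z+R_y)-QTF_y-R_y,$$

which gives $\|w\|\le W_2$. □

**Theorem 1.** *Assume (B), and fix one of M1–M3. Let $x_0\in U(\alpha,r)$ and $\bar U(\alpha,\|x_0-\alpha\|)\subset D$. Then the iteration (2) is well defined and converges to $\alpha$. With $t_n=\|x_n-\alpha\|$ and $g_i(0)=0$,*

$$\|y_n-\alpha\|\le g_1(t_n)t_n\le t_n, \tag{8}$$
$$\|z_n-\alpha\|\le g_2(t_n)t_n\le t_n, \tag{9}$$
$$\|x_{n+1}-\alpha\|\le g_3(t_n)t_n\le t_n. \tag{10}$$

*If $\int_0^1\lambda_0(\theta\varrho_1)\,d\theta<1$, then $\alpha$ is the only solution of (1) in $D\cap\bar U(\alpha,\varrho_1)$.*

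**Proof.** The iteration is unchanged when $F$ and its divided difference are multiplied by $F'(\alpha)^{-1}$. After a translation, we may therefore assume $\alpha=0$ and $F'(0)=I$. Put $R(x)=F(x)-x$. Integrating $(b_3)$, and applying $(b_4)$ to $F(x)=F[x,0]x$, we get

$$\|R(x)\|\le\ell(\|x\|)\|x\|,\qquad x\in D_0. \tag{11}$$

If $t_n=0$, the iteration is stationary. Suppose that $0<t=t_n\le t_0$.

Apply Lemma 1(i) with $J=F'(x_n)$ and $\rho=F'(x_n)x_n-F(x_n)$. This gives (8), so $y_n\in D_0$. By $(b_4)$ and (11), part (ii) applies with $P=F[y_n,x_n]$ and $R_y=R(y_n)$. This gives (9), so $z_n\in D_0$.

Finally, take $B=F[z_n,y_n]$, $C=F[z_n,x_n]$ and $R_z=R(z_n)$. The relation required in part (iii) is the secant identity for $B$, and (10) follows. By induction, $t_n\le g_3(t_0)^nt_0\to0$.

Uniqueness, which is as in [1], follows from the inequality $\|F(x)\|\ge\big(1-\int_0^1\lambda_0(\theta\varrho_1)d\theta\big)\|x\|$ on $D\cap\bar U(0,\varrho_1)$. □

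We now compare this result with the earlier theorem.

**Proposition 1.** *Assume (A), choose $\omega(t)=\int_0^1\lambda(\theta t)\,d\theta$, and let $\hat r$ be the radius of [1, Theorem 1]. Then the radius of M1 satisfies $r>\hat r$. On $(0,\hat r]$, the bounds (8)–(10) do not exceed the corresponding bounds of [1].*

**Proof.** In our notation, the functions of [1] are $g_1$ and

$$\hat g_2=\Big(1+\frac{\int_0^1\mu(\theta s)d\theta}{(1-a)(1-d)}\Big)g_1,\qquad \hat g_3=\Big(1+\frac{\mu_1(\hat u,s)}{(1-\hat q)(1-\lambda_1(\hat u,t))}\Big)\hat g_2,$$

where $\hat u=\hat g_2t$ and $\hat q=2\lambda_1(\hat u,s)+\lambda_1(\hat u,t)$. For $t\le\hat r$ the denominators are positive and $\hat g_3\le1$. Taking $x=y=\alpha$ in (A) shows that $\mu,\mu_1\ge1$. Hence $4g_1\le2\hat g_2\le\hat g_3\le1$.

Since $\ell(s)\le d$,

$$u\le\frac{a+d}{1-a}\,s\le\frac{s}{(1-a)(1-d)}\le\hat u<t,$$

and so $q\le\hat q<1$. Since $\ell(u)\le\lambda_1(u,0)\le c$,

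$$W_1\le\big(\kappa(1+c)-1\big)u\le\frac{qu}{1-q}\le\hat q\,\hat g_3t<t .$$

Thus $\hat r$ is admissible, and $r>\hat r$. □

**Corollary 1.** *In Theorem 1, let $\lambda_0(t)=L_0t$, $\lambda_1(s,t)=K(s+t)$ and $\omega(t)=Lt/2$. (Given these $\lambda_0,\lambda_1$, the choice $L=3L_0$ is always available.) Then, for each of M1–M3,*

$$t_{n+1}\le\tfrac14KL(L_0+2K)(L+2K)\,t_n^5+O(t_n^6).$$

**Proof.** From (3)–(5), we have $s=Lt^2/2+O(t^3)$ and $u=(L_0+2K)ts+O(t^4)$. Moreover, $\ell(u)=O(t^3)$ and

$$\kappa-1=b+c^2+O(t^3)=K(L/2+K)t^2+O(t^3).$$

Insert these expansions in $W_1$. □

## 3. Optimality of the Radius

In this section

$$\lambda_0(t)=L_0t,\qquad\lambda_1(s,t)=\frac{L_0}2(s+t),\qquad\omega(t)=\frac L2t,\qquad 0<L_0\le L\le2L_0. \tag{12}$$

This $\lambda_1$ is the bound that $(b_3)$ provides for the integral divided difference $\int_0^1F'(y+\theta(x-y))\,d\theta$.

**Theorem 2.** *Assume (12), fix one of M1–M3, and let $r'>r$. On $\mathbb R^{18}$ with the maximum norm there are a $C^1$ map $F$ and a divided difference satisfying (B), with $D=\mathbb R^{18}$ and $\alpha=0$, and a point $x_0$ with $\|x_0\|=r'$, such that (2) is well defined and*

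$$x_2=x_0\ne x_1 .$$

*Hence $r$ is the largest convergence radius that is valid for all problems satisfying (B) with the majorants (12).*

Replacing $F(x)$ by $\theta F(x/\theta)$ and $F[x,y]$ by $F[x/\theta,y/\theta]$ divides $L_0$ and $L$ by $\theta$, and multiplies the iterates and $r$ by $\theta$. We may therefore take $L_0=2$ and put $\gamma=L/2\in[1,2]$. Then

$$d=2t,\quad s=\frac{\gamma t^2}{1-d},\quad \ell(t)=t,\quad\sigma=s^2,\quad p=s+t,\quad b=u+s,\quad c=u+t .$$

We also set

$$\tau=v-s^2=u-2s^2,\qquad\zeta=s^2-b(\tau-s),$$

so that

$$W_2=\kappa(\tau+\zeta)-\tau. \tag{13}$$

The construction requires some inequalities at the endpoint $t=r$.

**Lemma 2.** *At $t=r$ all denominators of the chosen method are positive, and*

$$s\le0.7t,\qquad s\le\tau\le u<t,\qquad 2s^2-u^2\le\zeta\le s^2,\qquad W_2=t\le W_1 .$$

*For M2, moreover, $df/(1-d)\le s$.*

**Proof.** If a denominator tended to zero as $t\uparrow r$, one of the $g_i$ would be unbounded. So the denominators are positive at $r$, and $\max_ig_i(r)=1$. From now on let $t=r$ and $g=s/t$. Since $\gamma\le2$,

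$$d\ge\frac g{1+g},\qquad \frac g2\le p\le\frac d{2(1-d)}. \tag{14}$$

From (4), using $(1-p)H\ge(1-d)f$ for M3, we get

$$\frac vf\ge\frac{a(1-d)}{(1-a)(1+d)}\quad\text{for M1},\qquad \frac vf\ge d+\frac{2p}{1-p}\quad\text{for M2, M3}. \tag{15}$$

*Step 1: $g\le0.7$.* Otherwise (14) gives $d>0.41$ and $p>0.35$. For M1 this contradicts $a<1$. For M2 and M3 it gives $u>1.48s>t$, which is also impossible.

*Step 2: $v\ge f$.* If $p\ge1/4$, then $d\ge1/3$ and $d+4p>1$, so both bounds in (15) are at least $1$. Thus $v<f$ would imply $p<1/4$, $g<1/2$ and $s=pg/(1+g)<1/12$. It would follow that

$$u<s+2s^2<\tfrac76s<t,\qquad u<\tfrac7{72},\qquad b<\tfrac{13}{72},\qquad c<\tfrac{19}{72},\qquad\kappa<\tfrac74 .$$

Then $W_1<\big(\frac74\cdot\frac{79}{72}-1\big)u<t$, and all $g_i(r)$ would be less than $1$.

Hence $v\ge f$, that is, $\tau\ge s$. This gives $2s^2-u^2\le\zeta\le s^2\le u^2$, and (13) yields $W_2\le W_1$.

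*Step 3: $u<t$.* Suppose first that $a\le0.77$. By (14), $a\ge g+g/(1+g)$, so $g<0.46$. Consequently,

$$s=\frac{ag}{4+2g}<0.072,\qquad d\le0.385,\qquad p=\frac a4+\frac s2<0.23 .$$

For M1, (14) gives $g(1-d)/(1+d)\le g/(1+2g)<0.24$. Therefore

$$\frac ut=\frac{ag(1-d)/(1+d)+gs}{1-a}<\frac{0.77\cdot0.24+0.034}{0.23}<1 .$$

For M2 we have $v<1.23f$, and for M3 we have $G<1.4s$ and $H<2.1s$. In both cases $u<2s<t$.

Now suppose that $a>0.77$ and $u=t$. Then $b=a/2-t$, $c=2t$ and $q=a$. Since $f/v\ge g$ and $1-b+bg=1-t+tg^2$,

$$W_2-u=\kappa\big((1-b)v+bf\big)-2v\ge\big(\kappa(1-t)-2\big)v .$$

Using $t\le a/4$, we find

$$
\begin{aligned}
(1-a)(1+2t)\big(\kappa(1-t)-2\big)&=\tfrac32a-1-t\big(4-\tfrac92a+t\big)\\
&\ge\tfrac32a-1-\max\big\{0,\ a\big(1-\tfrac{17}{16}a\big)\big\}>0.155-0.141>0 .
\end{aligned}
$$

So $W_1\ge W_2>t$, a contradiction. We conclude that $g_1(r),g_2(r)<1$, and therefore $W_2=t$.

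*Step 4: the assertion for M2.* If $t\ge0.23$, then $s>0.097$, $p>0.327$ and $u>0.2$. This gives $q=3u+2s+t>1$, which is impossible. Thus $d<0.46$ and $s<0.161$. Hence $d(2+s)<1$, which is equivalent to $df/(1-d)<s$. □

**Proof of Theorem 2.** Let $t=r$. We first construct data that attain the bounds of Lemma 1. We then arrange these data in a cycle and realize them by a $C^1$ map.

*Step 1: an extremal iteration.* Let $Y=\mathbb R^3$ with the maximum norm, $\mathbf 1=(1,1,1)$ and $\mathbf e=(1,-1,1)$. In this proof, numerical subscripts on vectors of $Y$ denote coordinates. Set

$$\rho=\gamma t^2\mathbf 1,\qquad R_x=-t^2(1,1,0),\qquad R_y=s^2\mathbf e,\qquad R_z=\zeta\mathbf e .$$

For $\eta\in Y$, define

$$N\eta=\begin{cases}d(\eta_3,\eta_3,\eta_2)&\text{for M1, M3},\\ d(\eta_3,\eta_3,\eta_3)&\text{for M2},\end{cases}$$

$$S\eta=p\eta_3(-1,-1,1),\qquad T\eta=b\eta_1\mathbf e,\qquad V\eta=c\eta_1(1,0,0).$$

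Use the notation of Lemma 1 and its proof. Then $y=s\mathbf 1$ and $F_y=(f,\ s-s^2,\ f)$. We compute $z$ for each method.

- For M1, the last two rows of $(I+N-2S)h=F_y$ are $h_2+ah_3=s-s^2$ and $dh_2+(1-2p)h_3=f$. They give $(1-a)h_3=s(1-d)/(1+d)+s^2$.
- For M2, we have $(J^{-1}F_y)_3=f/(1-d)$ and $(P^{-1}F_y)_3=f/(1-p)$.
- For M3, the last two coordinates of $P^{-1}F_y$ are $s-s^2-pG$ and $G$. Hence $h_3=H$.

By (7), in each case the first two coordinates of $z+R_y$ equal $v$. So $z_1=\tau$ and $z_2=u$, and Lemma 1(ii) gives $\|z\|=u$. The same formulas show that $(u+z_3)/2$ equals $ds/(1+d)$, $df/(1-d)$ and $ds$ for M1, M2 and M3, respectively. By Lemma 2,

$$0\le(u+z_3)/2\le s. \tag{16}$$

Furthermore, $T(z-y)=b(\tau-s)\mathbf e=R_y-R_z$ and $|\zeta|\le u^2$. Lemma 1(iii) therefore gives $\|w\|\le t$. The operators $B$ and $C$ multiply the first coordinate by $1-b$ and $1+c$. Hence, by (13),

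$$w_1=\tau-\kappa(\tau+\zeta)=-t,\qquad\|w\|=t .$$

*Step 2: closing the cycle.* Consider the vectors

$$
\begin{aligned}
k_N&=-\rho-R_x=-t^2(\gamma-1,\ \gamma-1,\ \gamma),\\
k_S&=Sy+R_y-R_x=(t^2-st,\ t^2-st-2s^2,\ st+2s^2),\\
k_V&=Vz+R_x-R_z=(c\tau-\zeta-t^2,\ \zeta-t^2,\ -\zeta),
\end{aligned}
$$

and let $k_T=0$. We have $\|k_N\|\le dt$ because $\gamma\le2$, and $\|k_S\|\le pt$ because $2s^2\le t^2$. Also $\|k_V\|\le ct$, because $|\zeta|\le u^2$ and $0\le\tau\le u\le t$.

Give $Y\oplus Y$ the norm $\|\eta\|+\|\eta'\|$. The map $(\eta,\eta')\mapsto(\eta_i\pm\eta'_j)_{i,j,\pm}$ embeds this space isometrically in $X=\mathbb R^{18}$ with the maximum norm. For $O\in\{N,S,T,V\}$, put

$$\hat O(\eta,\eta')=\big(O\eta-\eta_1'k_O/t,\ 0\big).$$

These operators have norms at most $d,p,b,c$, respectively. Extend them to $X$ with the same norms, by applying the Hahn–Banach theorem to each coordinate.

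Consider the points

$$\hat x=(0,w),\qquad\hat y=(y,0),\qquad\hat z=(z,0).$$

We seek a map $F=I+R$ with the data

$$
\begin{gathered}
R(\hat x)=(R_x,0),\quad R(\hat y)=(R_y,0),\quad R(\hat z)=(R_z,0),\quad R'(\hat x)=-\hat N,\\
F[\hat y,\hat x]=I-\hat S,\qquad F[\hat z,\hat y]=I-\hat T,\qquad F[\hat z,\hat x]=I+\hat V .
\end{gathered}\tag{17}
$$

Note that $\hat O\hat x=(k_O,0)$. The definitions of $k_S$ and $k_V$, together with $T(z-y)=R_y-R_z$, show that all three secant identities hold. The definition of $k_N$ gives

$$F'(\hat x)\hat x-F(\hat x)=(\rho,0). \tag{18}$$

On $Y\oplus0$ the operators $\hat O$ act as $O$. Thus one iteration from $\hat x$ produces $\hat y$, then $\hat z$, and then $(w,0)$.

We also prescribe the mirror image of (17), obtained by interchanging the two summands in the construction. It concerns the points $(w,0)$, $(0,y)$ and $(0,z)$. With these data, the next iteration returns to $\hat x$. The six points are distinct and nonzero, since $0<s<u<t$.

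*Step 3: interpolating the six values.* Let $\mathcal H$ be the set of locally Lipschitz functions $\varphi:X\to\mathbb R$ that are positively homogeneous of degree two and satisfy $\|\varphi'(\xi)\|\le2\|\xi\|$ almost everywhere. This set is convex, symmetric, and closed under finite maxima and minima. It contains $\|\xi\|^2$. For each linear functional $\psi$ with $\|\psi\|\le1$, it also contains

$$\varphi_\psi(\xi)=\tfrac12\big(\|\xi\|+\psi(\xi)\big)^2-\|\xi\|^2 .$$

Indeed, if $j(\xi)$ is the derivative of the norm, then

$$\varphi_\psi'(\xi)=(\|\xi\|+\psi(\xi))\psi-(\|\xi\|-\psi(\xi))j(\xi),$$

which has norm at most $2\|\xi\|$.

Suppose that $\psi(\xi)=\|\xi\|$, and put $m=(\|\xi'\|+\psi(\xi'))/2$. Then the pairs $(\varphi(\xi),\varphi(\xi'))$, $\varphi\in\mathcal H$, cover the convex hull of

$$\pm\big(\|\xi\|^2,\ \|\xi'\|^2\big),\qquad\pm\big(\|\xi\|^2,\ 2m^2-\|\xi'\|^2\big). \tag{19}$$

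Fix one of the 18 coordinates of $R$. Its prescribed value at each of the six points $\xi$ has modulus at most $\|\xi\|^2$. We claim that its values at any two of the points are matched by a member of $\mathcal H$. It suffices to specify $\psi$ on $Y\oplus Y$ and, by symmetry, to treat four cases.

- If the points lie in different summands, we can choose $\psi$ with $m=0$.
- For $\xi=(w,0)$ and $\xi'=\hat y$, the functional $\psi=-\eta_1$ gives $m=0$.
- For $\xi=(w,0)$ and $\xi'=\hat z$, the same functional gives $m=s^2$. This suffices, because $u\ge s+2s^2$ and Lemma 2 give $|\zeta|\le\max\{s^2,u^2-2s^2\}\le u^2-2s^4$.
- For $\xi=\hat y$ and $\xi'=\hat z$, the functional $\psi=\eta_3$ gives $0\le m\le s$, by (16). The prescribed pair is $\pm(s^2,\zeta)$. It lies in the convex hull of (19), because $2m^2-u^2\le\zeta\le u^2$.

Let $\varphi_{\xi\xi'}\in\mathcal H$ match the values at $\xi$ and $\xi'$. As in the lattice proof of the Stone–Weierstrass theorem, the function $\max_\xi\min_{\xi'\ne\xi}\varphi_{\xi\xi'}$ matches all six values. Doing this in each coordinate, we obtain a map $R_0:X\to X$ with coordinates in $\mathcal H$ and with the six prescribed values.

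*Step 4: smoothing and prescribing the derivatives.* Put $\varepsilon=r'/r-1$. We construct $R\in C^1(X,X)$ with the prescribed values and derivatives, such that for all $\xi$

$$\|R'(\xi)\|\le2(1+\varepsilon)\|\xi\|,\qquad\|R'(\xi)\xi-R(\xi)\|\le\gamma(1+\varepsilon)\|\xi\|^2. \tag{20}$$

Let $R_1(\xi)$ be the average of $R_0(M\xi)$ against a smooth probability density supported on matrices with $\|M-I\|\le\delta<1$. The map $R_1$ is positively homogeneous of degree two. It is smooth away from $0$: near a nonzero point $\xi_0$, write $\xi=M_\xi\xi_0$ with $M_\xi$ smooth and invertible, and change variables in the integral.

Moreover, $\|R_1'(\xi)\|\le2(1+\delta)^2\|\xi\|$, so $R_1$ is $C^1$ on $X$. Euler's identity gives

$$\|R_1'(\xi)\xi-R_1(\xi)\|=\|R_1(\xi)\|\le(1+\delta)^2\|\xi\|^2 .$$

As $\delta\to0$, the values of $R_1$ at the six points tend to the prescribed ones. Correct them using fixed smooth bump functions with disjoint compact supports away from $0$. Since $\gamma\ge1$, for small $\delta$ we obtain a map $R_2$ that has the exact values and satisfies (20) with $\varepsilon/2$ in place of $\varepsilon$.

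Next, let $A(\xi)=R_2(\hat x)-\hat N(\xi-\hat x)$. Then $\|A'\|\le2t$, and (18) gives $A'\xi-A(\xi)=(\rho,0)$. So $A$ also satisfies (20) with $\varepsilon/2$ on a small ball around $\hat x$. Choose this ball at positive distance from $0$ and from the other five points.

For any $\delta'>0$ there is a smooth function $\chi:X\to[0,1]$, supported in this ball and equal to $1$ near $\hat x$, with $\|\chi'(\xi)\|\,\|\xi-\hat x\|\le\delta'$. This is the standard logarithmic cutoff: take a slowly varying function of the logarithm of the Euclidean distance to $\hat x$. The map $R=\chi A+(1-\chi)R_2$ has derivative

$$R'=\chi A'+(1-\chi)R_2'+(A-R_2)\otimes\chi' .$$

Since $A(\hat x)=R_2(\hat x)$, the last term is uniformly $O(\delta')$. By convexity of the norm, (20) holds when $\delta'$ is small. Make the same modification on a disjoint ball around $(w,0)$.

Finally, put $F=I+R$. By (20), $F(0)=0$ and $F'(0)=I$. Define $F[\cdot,\cdot]$ by (17) and its mirror image at the six ordered pairs concerned, and as the integral divided difference at all other pairs. The secant identity holds everywhere, and

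$$\|F[\xi,\xi']-I\|\le(1+\varepsilon)(\|\xi\|+\|\xi'\|).$$

Thus (B) holds with the constants $(1+\varepsilon)L_0$ and $(1+\varepsilon)L$, and the method has a cycle of period two on the sphere of radius $r$. Rescaling with $\theta=1+\varepsilon$ restores the constants $L_0,L$ and moves the cycle to the sphere of radius $r'$. □

## 4. Numerical Examples

Table 1 lists the optimal radii at the two ends of the range (12), obtained by evaluating (3)–(6). The radius $\hat r$ of [1, Theorem 1] is computed with $\lambda(t)=Lt$ and $\mu\equiv\mu_1\equiv1$. Every permissible choice of $\mu,\mu_1$ gives at most this value.

**Table 1.** Values of $L_0\hat r$ and $L_0r$, truncated to three decimals.

| | M1, radius of [1] | M1, optimal | M2, optimal | M3, optimal |
|---|---|---|---|---|
| $L=L_0$ | 0.199 | 0.369 | 0.426 | 0.428 |
| $L=2L_0$ | 0.138 | 0.313 | 0.346 | 0.345 |

Theorems 2 and 3 of [1] also require $4g_1\le1$. Their radii for M2 and M3 are therefore at most $1/(3L_0)$ in the first row and $1/(5L_0)$ in the second.

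**Example 1.** The exponent five in Corollary 1 cannot be raised, even for scalar equations satisfying (A). Let

$$F(x)=x\quad(x\le0),\qquad F(x)=x+x^2\sin(\ln x)\quad(x>0).$$

Then $F'$ is Lipschitz continuous and $\alpha=0$. Take $x_0=t=\exp(5\pi/4-2\pi k)$ for a large integer $k$, and put $\beta=1/\sqrt2$. We have

$$F'(x_0)=1-3\beta t,\qquad y_0=-2\beta t^2+O(t^3),\qquad F[y_0,x_0]=1-\beta t+O(t^2).$$

Each of the three weights equals $1-\beta t+O(t^2)$, so $z_0=-t^3+O(t^4)$. Hence $F[z_0,y_0]=1$ and $C=F[z_0,x_0]=1-\beta t+O(t^3)$. It follows that

$$x_1=-\frac{(C-1)^2}{1-(C-1)^2}\,z_0=\tfrac12t^5+O(t^6).$$

**Example 2.** We show that, for M1, little can be gained by restoring the full hypotheses (A). On $\mathbb R^3$ with the norm $|\xi|+\max\{|\eta_1|,|\eta_2|\}$, let

$$F(\xi,\eta_1,\eta_2)=\big(\xi,\ \eta_1+\xi^2-2\xi\eta_1,\ \eta_2+\xi^2+2\xi\eta_2+\eta_1^2\big).$$

The symmetric bilinear map associated with the quadratic part has norm $1$. So $F'$ is Lipschitz continuous with $L=L_0=2$. From $x_0=(t,0,0)$ with $t=0.188$, we get $y_0=(0,s,s')$, where $s=t^2/(1-2t)$ and $s'=t^2/(1+2t)$.

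Use the integral divided difference, except that $F[y_0,x_0]=I-S$, where $p=s+t$ and

$$S(\xi,\eta_1,\eta_2)=\big(0,\ -t\xi,\ p\eta_2+(ps'+s^2-t^2)\xi/t\big).$$

The secant identity holds and $\|S\|\le p$. Thus (A) is satisfied with $\lambda(t)=\lambda_0(t)=2t$, $\lambda_1(s,t)=s+t$ and $\mu\equiv\mu_1\equiv2$. For M1, the last coordinate of $z_0$ is

$$-\frac{as'+s^2}{1-a}=-0.1887\ldots$$

Hence $\|z_0\|>\|x_0\|$. The conclusion of [1, Theorem 1], which includes $\|z_0-\alpha\|\le\|x_0-\alpha\|$, therefore fails for every radius above $0.376/L$. Theorem 1 establishes it for the radius $0.369/L$.

**Example 3.** Consider, as in [1, Example 2], the operator

$$F(x)(\xi)=x(\xi)-10\int_0^1\xi\theta\,x(\theta)^3\,d\theta$$

on the closed unit ball of $C[0,1]$, with $\alpha=0$ and the integral divided difference. The constants $L_0=15$ and $L=30$ used in [1] give (B) with the majorants (12). By Table 1, the methods M1, M2 and M3 converge on the balls of radii $0.0208$, $0.0230$ and $0.0230$, respectively. With the same majorants, [1, Theorem 1] gives a radius below $0.0093$.

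The radii tabulated in [1] for this example are $0.0134$, $0.0110$ and $0.0080$. They were computed with a function $\mu_1$ that vanishes at the origin, which (A) does not permit, and they are still smaller than ours.
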